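# THE SHARP CONSTANT IN THE EXTREMAL CHARACTERIZATION OF ASPLUND SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Mordukhovich and Shao proved that a Banach space is Asplund if and only if the extremal principle with Fréchet $\varepsilon$-normals holds in it for all $\varepsilon>0$. We determine, for every real Banach space $X$, the threshold for this principle with a fixed $\varepsilon$. The principle holds for $\varepsilon>\kappa(X)/2$ and fails for $\varepsilon<\kappa(X)/2$, where $\kappa(X)$ is a ball-covering index of $X^*$. The index vanishes for Asplund spaces, and its values on the other spaces fill the interval $[1/2,1]$. Thus the principle with any single $\varepsilon<1/4$ characterizes Asplund spaces, while in $\ell_1$ it holds exactly for $\varepsilon>1/4$.

## 1. INTRODUCTION

The spaces introduced by Asplund [1] through differentiability of convex functions are the Banach spaces whose separable subspaces have separable duals; see [7, 17]. They are also the natural setting for the extremal principle, the nonconvex substitute for the separation theorem that goes back to Kruger and Mordukhovich [12]. This principle asserts that near an extremal point of a system of closed sets there are Fréchet $\varepsilon$-normals whose sum is zero and whose norms add up to one. Mordukhovich and Shao [16, Theorem 3.2] proved that it holds for all $\varepsilon>0$ if and only if the space is Asplund.

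Both implications were developed further. Fabian and Mordukhovich [9, 10] characterized Asplund spaces by normals and $\varepsilon$-normals to a single set. In particular, every non-Asplund space contains a proper closed set whose $\varepsilon$-normals have norm at most $M\varepsilon$, with a constant $M$ obtained from a renorming of that space; see [15, Lemma 2.19]. In the other direction, nonlocal and sequential separation theorems were established by Zheng and Ng [18] and by Cuong, Kruger and Thao [4, 5]. These use Fréchet normals in Asplund spaces and larger cones, such as Clarke's, in general spaces.

These results leave two questions. Does one value of $\varepsilon$, the same for all spaces, suffice to force the Asplund property? And for which $\varepsilon$ does the principle remain true in a given non-Asplund space?

In this paper we answer both. We attach to a Banach space $X$ an index $\kappa(X)$ and prove that the principle holds for $\varepsilon>\kappa(X)/2$ and fails for $\varepsilon<\kappa(X)/2$. The index is $0$ for Asplund spaces and at least $1/2$ for all others. Hence any fixed $\varepsilon<1/4$ characterizes Asplund spaces. No $\varepsilon>1/4$ does, because the principle then holds for arbitrary closed sets in $\ell_1$. The equivalence in [16] corresponds to $\kappa(X)=0$, and we quote it for systems of three or more sets in Asplund spaces.

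We also show that the constant $M$ above can be any number greater than $2$ in every non-Asplund space, and that $M=2$ is not always possible. The extremal principle at the borderline value $\varepsilon=\kappa(X)/2$ is not decided here for general $X$; see Section 5.

## 2. CONSTRUCTIONS IN NONSMOOTH ANALYSIS AND DUAL GEOMETRY

All Banach spaces are real, and $X\ne\{0\}$. We write $B$ and $B^*$ for the closed unit balls of $X$ and $X^*$, and $B_r(x)$ for the closed ball of radius $r$ about $x$. For $\bar x\in\Omega\subset X$ and $\varepsilon\ge0$, the set of *Fréchet $\varepsilon$-normals* is

$$(2.1)\qquad \widehat N_\varepsilon(\bar x;\Omega):=\Big\{x^*\in X^*\ \Big|\ \limsup_{\Omega\setminus\{\bar x\}\ni x\to\bar x}\frac{\langle x^*,x-\bar x\rangle}{\|x-\bar x\|}\le\varepsilon\Big\}.$$

It equals $X^*$ at isolated points and depends only on the part of $\Omega$ near $\bar x$. It increases with $\varepsilon$, and

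$$(2.2)\qquad \varepsilon B^*\subset\widehat N_\varepsilon(\bar x;\Omega),\qquad \lambda\widehat N_\varepsilon(\bar x;\Omega)=\widehat N_{\lambda\varepsilon}(\bar x;\Omega)\quad(\lambda>0).$$

An $\varepsilon$-normal of norm one is called a *unit $\varepsilon$-normal*.

For $\alpha>0$, an *$\alpha$-ball* is a closed ball in $X^*$ with center $y^*\neq0$ and radius $\alpha\|y^*\|$. Such a ball is weak-star closed, and it misses the origin when $\alpha<1$.

**2.1. Definition.** The space $X$ has *property* $(P_\alpha)$ if every nonempty weak-star compact set $K\subset X^*\setminus\{0\}$ has a nonempty relatively weak-star open subset contained in an $\alpha$-ball. We put
$$\kappa(X):=\inf\{\alpha>0\mid X\text{ has }(P_\alpha)\}.$$

Clearly $(P_\alpha)$ holds for every $\alpha>\kappa(X)$. For separable $X$, it is equivalent to the existence of a countable cover of $X^*\setminus\{0\}$ by $\alpha$-balls. One direction is Baire's theorem, and the other is Lemma 4.2(a) below.

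Thus $\kappa(X)$ is a quantitative form, for the dual space, of the ball-covering property of Cheng [3] and its uniform version [14]. Coverings of dual spaces are studied in [13]. Estimates by approximating operators, like (c) below, are familiar in that theory; cf. [2].

**2.2. Proposition.** *(a) Always $\kappa(X)\le1$, and $\kappa(X)=0$ if $X$ is Asplund.*

*(b) If two equivalent norms on $X$ have dual norms with $\|\cdot\|\le|\cdot|\le\lambda\|\cdot\|$, then each of the two indices is at most $\lambda$ times the other.*

*(c) If a net of bounded finite-rank operators $T_i$ on $X$ converges pointwise to the identity and $\|I-2T_i\|\le\lambda$, then $\kappa(X)\le\lambda/2$.*

*(d) One has $\kappa(C[0,1])=1$.*

*Proof.* Let $K$ be as in Definition 2.1.

(a) If $\alpha>1$, any $\alpha$-ball whose center has sufficiently large norm contains $K$. If $X$ is Asplund, every nonempty bounded subset of $X^*$ has weak-star slices of arbitrarily small diameter [17, Theorem 2.32]. An open slice of $K$ of diameter at most $\alpha\operatorname{dist}(0,K)$ lies in the $\alpha$-ball centered at any of its points.

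(b) An $\alpha$-ball for either norm lies in the concentric $\lambda\alpha$-ball for the other.

(c) Let $R:=\sup_{k\in K}\|k\|$ and $0<\gamma<1$. Choose $k_0\in K$, $x\in B$ and $T=T_i$ with $\langle k_0,Tx\rangle>(1-\gamma)R$. Then $y^*:=2T^*k_0$ satisfies $\|y^*\|>2(1-\gamma)R$. Since $T$ has finite rank, the set $\{k\in K\mid\|T^*(k-k_0)\|<\gamma R\}$ is relatively weak-star open. On it,
$$\|k-y^*\|\le\|(I-2T)^*k\|+2\gamma R\le(\lambda+2\gamma)R.$$
Let $\gamma\downarrow0$.

(d) Take $K=\{\delta_s\mid s\in[0,1]\}$. Given a measure $\mu$, every nonempty relatively open subset of $K$ contains some $\delta_s$ with $\mu(\{s\})=0$. Then $\|\mu-\delta_s\|=\|\mu\|+1$, so $(P_\alpha)$ fails for $\alpha\le1$. $\square$

## 3. EXTREMAL CHARACTERIZATIONS WITH A FIXED TOLERANCE

Recall that a common point $\bar x$ of closed sets $\Omega_1,\dots,\Omega_n$, $n\ge2$, is *locally extremal* if, for some neighborhood $U$ of $\bar x$, there are arbitrarily small $a_1,\dots,a_n\in X$ with
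$$\bigcap_{i=1}^n(\Omega_i-a_i)\cap U=\emptyset .$$
For example, a boundary point $\bar x$ of a closed set $\Omega$ is locally extremal for the pair $\Omega,\{\bar x\}$.

**3.1. Definition.** Fix $\varepsilon>0$. The *extremal principle with tolerance $\varepsilon$*, denoted $(E_\varepsilon)$, holds in $X$ if the following is true. For every $n\ge2$, every locally extremal point $\bar x$ of closed sets $\Omega_1,\dots,\Omega_n\subset X$, and every $\delta>0$, there are $x_i\in\Omega_i\cap B_\delta(\bar x)$ and $x_i^*\in\widehat N_\varepsilon(x_i;\Omega_i)$ such that

$$(3.1)\qquad x_1^*+\dots+x_n^*=0,\qquad\|x_1^*\|+\dots+\|x_n^*\|=1.$$

In this notation, the theorem of Mordukhovich and Shao on $\varepsilon$-normals ([16, Theorem 3.2]; see also [15, Theorem 2.20]) says that $X$ is Asplund if and only if $(E_\varepsilon)$ holds for all $\varepsilon>0$. Our main result is the following.

**3.2. Theorem.** *Let $X$ be a Banach space.*

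(i) *If $\varepsilon>\kappa(X)/2$, then $(E_\varepsilon)$ holds in $X$.*

(ii) *If $0<\varepsilon<\kappa(X)/2$, then $(E_\varepsilon)$ fails in $X$. It fails already for a pair $\Omega,\{0\}$, where $X\setminus\Omega$ is an open convex cone.*

(iii) *If $X$ is Asplund, then $\kappa(X)=0$. Otherwise $1/2\le\kappa(X)\le1$.*

(iv) *One has $\kappa(X)=1/2$ if $X=\ell_1(\Gamma)$ with $\Gamma$ infinite, or if $X$ is a non-Asplund space with a $1$-unconditional basis. Every number in $[1/2,1)$ is the index of a renorming of $\ell_1$, and $\kappa(C[0,1])=1$.*

The proof occupies Section 4. The first corollary is immediate.

**3.3. Corollary.** *Fix $\varepsilon\in(0,1/4)$. A Banach space is Asplund if and only if $(E_\varepsilon)$ holds in it. This equivalence is false for every $\varepsilon>1/4$.*

The second is a version of the Bishop–Phelps theorem for nonconvex sets in arbitrary Banach spaces; compare [16, Corollary 3.4] and [10].

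**3.4. Corollary.** *(a) If $\varepsilon>\kappa(X)$, then for every closed $\Omega\subset X$ the boundary points admitting a unit $\varepsilon$-normal are dense in the boundary of $\Omega$.*

*(b) If $0<\varepsilon<\kappa(X)$, then some nonempty closed $\Omega\neq X$ has no unit $\varepsilon$-normal at any point.*

*(c) Fix $\varepsilon\in(0,1/2)$. Then $X$ is Asplund if and only if every nonempty closed $\Omega\ne X$ has a unit $\varepsilon$-normal at some point.*

*Proof.* Part (a) is trivial for $\varepsilon\ge1$. For $\varepsilon<1$, apply $(E_{\varepsilon/2})$ to $\Omega,\{\bar x\}$ and double $x_1^*$. The point obtained is on the boundary, since $\varepsilon$-normals at interior points have norm at most $\varepsilon$. Part (b) is Lemma 4.4 below. Part (c) follows from (a), (b) and Theorem 3.2(iii). $\square$

We will see in Proposition 5.2 that (c) is false for every $\varepsilon\ge1/2$.

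By (2.2), the set in (b) satisfies $\|x^*\|\le\eta/\varepsilon$ for all its $\eta$-normals $x^*$ and all $\eta>0$. Thus every $M>2$ is admissible in the result of Fabian and Mordukhovich quoted in the Introduction.

In particular, this set has no nonzero Fréchet normals. The other principle considered in [16], which requires $x_i^*\in\widehat N_0(x_i;\Omega_i)+\varepsilon B^*$, therefore fails in every non-Asplund space for each $\varepsilon<1/2$. So the two principles, equivalent when all $\varepsilon>0$ are allowed, differ in $\ell_1$ for $1/4<\varepsilon<1/2$.

In non-Asplund spaces the substance of Theorem 3.2(i) lies in the case of two sets, to which the case $n\ge3$ reduces by (2.2).

## 4. PROOF OF THE THEOREM

We use four lemmas. The first replaces the fuzzy sum rule, which is not available outside Asplund spaces. It combines Ekeland's principle [8] with a gauge modeled on the classical Kadec–Klee renorming technique; see [7, Chapter II]. The auxiliary norm $|\cdot|$ in it will differ from $\|\cdot\|$ only in Section 5. Normals always refer to $\|\cdot\|$.

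**4.1. Lemma.** *Let $Y$ be a separable Banach space, let $|\cdot|$ denote an equivalent norm and its dual norm, and let $(y_m^*)$ be a sequence in $Y^*$. Let $A_1,A_2\subset Y$ be disjoint closed sets, $\omega_i\in A_i$, $0<\tau<1$ and $\eta>0$. Then there are $x_i\in A_i$ and $k\in Y^*$ such that, with $w:=x_2-x_1$,*

$$(4.1)\qquad \eta\big(\|x_1-\omega_1\|+\|x_2-\omega_2\|\big)+(1-\tau)|w|\le|\omega_2-\omega_1|,$$

$$(4.2)\qquad |k|\le1,\qquad\langle k,w\rangle\ge(1-\tau)|w|,$$

*and, for every $m$, with $\varepsilon_m:=\|k-y_m^*\|+\eta$,*

$$(4.3)\qquad y_m^*\in\widehat N_{\varepsilon_m}(x_1;A_1),\qquad -y_m^*\in\widehat N_{\varepsilon_m}(x_2;A_2).$$

*Proof.* Let $(z_m)$ be dense in the unit sphere of $Y$. Define on $Y^*$
$$\psi(k):=|k|+c\sum_{m=1}^\infty2^{-m}\Big(\langle k,z_m\rangle^2+\frac{\|k-y_m^*\|}{1+\|y_m^*\|}\Big),$$
where $c>0$ is so small that $\psi(k)\le|k|+\tau$ whenever $|k|\le1$. This function is norm continuous and strictly convex. It is also a sum of nonnegative weak-star lower semicontinuous functions.

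Hence $Q:=\{\psi\le1\}$ is convex and weak-star compact, and
$$\{|k|\le1-\tau\}\subset Q\subset\{|k|\le1\}.$$
Its support function $g(v):=\max_{k\in Q}\langle k,v\rangle$ is Lipschitz and satisfies $(1-\tau)|v|\le g(v)\le|v|$. If $v\neq0$, no maximizer is interior to $Q$, so every maximizer has $\psi=1$. By strict convexity the maximizer is unique. Denote it by $k(v)$.

Let $v_j\to v\ne0$. Every weak-star cluster point of $(k(v_j))$ is a maximizer for $v$, so $k(v_j)\to k(v)$ weak-star. Fix $m$ and write $\psi=\psi_1+\psi_2$, where $\psi_1$ is the summand proportional to $\|\cdot-y_m^*\|$. Since $\psi_2$ is weak-star lower semicontinuous,
$$\limsup_j\psi_1(k(v_j))=1-\liminf_j\psi_2(k(v_j))\le1-\psi_2(k(v))=\psi_1(k(v)).$$
Consequently, as $h\to0$,

$$(4.4)\qquad g(v+h)-g(v)\le\langle k(v+h),h\rangle\le\langle y_m^*,h\rangle+\big(\|k(v)-y_m^*\|+o(1)\big)\|h\|.$$

Apply Ekeland's principle to $g(u_2-u_1)$ on $A_1\times A_2$ with the sum metric. It gives $(x_1,x_2)\in A_1\times A_2$ such that, with $w=x_2-x_1$,
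$$g(w)+\eta\sum_i\|x_i-\omega_i\|\le g(\omega_2-\omega_1)$$
and
$$g(w)\le g(u_2-u_1)+\eta\sum_i\|u_i-x_i\|\quad\text{for all }u_i\in A_i.$$
The first inequality gives (4.1). Since the sets are disjoint, $w\ne0$, and $k:=k(w)$ satisfies (4.2).

Take $u_1=x_1+h\in A_1$ and $u_2=x_2$ in the second inequality. By (4.4),
$$0\le g(w-h)-g(w)+\eta\|h\|\le-\langle y_m^*,h\rangle+(\varepsilon_m+o(1))\|h\|.$$
This is the first inclusion in (4.3). Varying $u_2$ gives the second. $\square$

The next lemma is a separable reduction. Part (a) is an analogue for $(P_\alpha)$ of the Asplund generators of Cúth and Fabian [6]. Part (b) follows the method of [10, 11], in which the existence of a normal is expressed through convex hulls in the primal space.

**4.2. Lemma.** *Let $X$ have $(P_\alpha)$, let $Y_0\subset X$ be a separable subspace, and let $A_1,A_2\subset X$. There is a closed separable subspace $Y\supset Y_0$ with the following properties.*

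*(a) Countably many $\alpha$-balls of $Y^*$ cover $Y^*\setminus\{0\}$.*

*(b) Let $0<\beta<\varepsilon$ and $x_i\in A_i\cap Y$. Suppose a norm-one $y^*\in Y^*$ satisfies $y^*\in\widehat N_\beta(x_1;A_1\cap Y)$ and $-y^*\in\widehat N_\beta(x_2;A_2\cap Y)$ in the space $Y$. Then some norm-one $x^*\in X^*$ satisfies $x^*\in\widehat N_\varepsilon(x_1;A_1)$ and $-x^*\in\widehat N_\varepsilon(x_2;A_2)$.*

*Proof. Step 1: a choice of centers.* We define decreasing weak-star compact sets $K_\xi$ containing $0$ by transfinite induction. Put $K_0:=B^*$, and take intersections at limit ordinals.

If $K_\xi\neq\{0\}$, choose $x\in X$ for which $U:=\{k\in K_\xi\mid\langle k,x\rangle>1\}$ is nonempty. Apply $(P_\alpha)$ to the weak-star closure of $U$, and intersect the resulting relatively open set with $U$. We obtain a nonempty relatively open subset $W_\xi$ of $K_\xi$ which misses $0$ and lies in an $\alpha$-ball with some center $y_\xi^*$. Put $K_{\xi+1}:=K_\xi\setminus W_\xi$. The process ends at $\{0\}$.

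Let $V\subset B^*\setminus\{0\}$ be nonempty and weak-star compact. By compactness, the first ordinal whose set misses $V$ is a successor, say $\xi(V)+1$. Thus

$$(4.5)\qquad \emptyset\ne V\cap K_{\xi(V)}\subset W_{\xi(V)}.$$

For countable $D\subset X$, let $\mathcal V(D)$ be the countable family of all nonempty sets that miss $0$ and have the form
$$\{x^*\in B^*\mid\langle x^*,d_j\rangle\ge q_j,\ j=1,\dots,l\},\qquad d_j\in D,\ q_j\in\mathbf Q.$$

*Step 2: construction of $Y$.* Let $L\subset X$, $p=(x_1,x_2)\in X^2$ and $0\le s<r$. Denote by $S_L(p;s,r)$ the convex hull of $0$ and all the vectors
$$\frac{u_1-x_1}{\|u_1-x_1\|},\quad\frac{x_2-u_2}{\|x_2-u_2\|},\qquad\text{where } u_i\in A_i\cap L,\ \ s<\|u_i-x_i\|<r.$$
For nonzero vectors $a,b$ one has $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|a\|$. Hence, if each coordinate of $p'$ is within $\gamma<s$ of that of $p$, then

$$(4.6)\qquad S_L(p;s,r)\subset S_L(p';s-\gamma,r+\gamma)+(2\gamma/s)B.$$

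Choose countable $\mathbf Q$-linear subspaces $D_1\subset D_2\subset\cdots$ of $X$ such that $\overline{D_1}\supset Y_0$ and

$$(4.7)\qquad \sup_{d\in D_{m+1}\cap B}\langle y^*_{\xi(V)},d\rangle=\|y^*_{\xi(V)}\|\quad\text{for all }V\in\mathcal V(D_m),$$

$$(4.8)\qquad \operatorname{dist}\big(v,S_{D_{m+1}}(p;s,r)\big)=\operatorname{dist}\big(v,S_X(p;s,r)\big)$$

for all $v\in D_m$, $p\in D_m^2$ and rational $0<s<r$. This is possible because each stage imposes countably many requirements, each met by adding countably many vectors. Put $D:=\bigcup_mD_m$ and $Y:=\overline D$.

*Step 3: proof of (a).* Let $k\in Y^*$ with $0<\|k\|\le1$. The set $F$ of its extensions in $B^*$ is nonempty and weak-star compact, and it misses $0$. The members of $\mathcal V(D)$ containing $F$ form a nonempty family that is closed under finite intersections. Their intersection is $F$, because $D=-D$ is dense in $Y$.

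By compactness, one such member $V$ misses $K_{\xi(F)+1}$. Therefore $\xi(V)=\xi(F)$. By (4.5) applied to $F$, some extension of $k$ lies in the $\alpha$-ball centered at $y^*:=y^*_{\xi(V)}$. Then (4.7) gives
$$\|k-y^*|_Y\|\le\alpha\|y^*\|=\alpha\|y^*|_Y\|.$$
Since $\mathcal V(D)$ is countable, the positive integer multiples of these balls give the required cover.

*Step 4: proof of (b).* We first show that, for $v\in Y$, $p\in Y^2$ and $r>0$,

$$(4.9)\qquad \operatorname{dist}\big(v,S_Y(p;0,r)\big)=\operatorname{dist}\big(v,S_X(p;0,r)\big).$$

Any $b\in S_X(p;0,r)$ belongs to $S_X(p;s,t)$ for some rational $0<s<t<r$. Take a rational $\gamma>0$ with $2\gamma<\min\{s,r-t\}$. Choose $v'\in D$ and $p'\in D^2$ within $\gamma$ of $v$ and $p$, coordinatewise. Using (4.6), then (4.8), then (4.6) again, we get
$$\begin{aligned}\operatorname{dist}\big(v,S_Y(p;0,r)\big)&\le\operatorname{dist}\big(v',S_Y(p';s-\gamma,t+\gamma)\big)+\gamma+\frac{2\gamma}{s-\gamma}\\&\le\|v-b\|+2\gamma+\frac{2\gamma}{s}+\frac{2\gamma}{s-\gamma}.\end{aligned}$$
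Letting $\gamma\downarrow0$ proves (4.9), the opposite inequality being obvious.

Now let $y^*$ and $p=(x_1,x_2)$ be as in (b), and fix $\beta'\in(\beta,\varepsilon)$. For some $r>0$ we have $y^*\le\beta'$ on $S_Y(p;0,r)$. Choose $v\in Y$ with $\|v\|<\varepsilon$ and $\langle y^*,v\rangle>\beta'$. By (4.9), $v$ is at positive distance from the convex set $S_X(p;0,r)$. Hence some norm-one $x^*\in X^*$ satisfies
$$\sup\{\langle x^*,b\rangle\mid b\in S_X(p;0,r)\}<\langle x^*,v\rangle<\varepsilon .$$
This gives both inclusions. $\square$

The two lemmas yield a nonlocal separation result, of the kind obtained in [18], for Fréchet $\varepsilon$-normals in an arbitrary Banach space.

**4.3. Lemma.** *Let $\varepsilon>\kappa:=\kappa(X)$ and $\rho>0$. Let $A_1,A_2\subset X$ be disjoint closed sets, and let $\omega_i\in A_i$ satisfy*
$$\|\omega_1-\omega_2\|<\frac{\varepsilon-\kappa}{1+\kappa}\,\rho.$$
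*Then there are $x_i\in A_i$ with $\|x_1-\omega_1\|+\|x_2-\omega_2\|<\rho$ and a norm-one $x^*\in X^*$ such that*
$$x^*\in\widehat N_\varepsilon(x_1;A_1),\qquad-x^*\in\widehat N_\varepsilon(x_2;A_2).$$

*Proof.* Choose $\eta$ with $\|\omega_1-\omega_2\|/\rho<\eta<(\varepsilon-\kappa)/(1+\kappa)$. Then choose $\alpha>\kappa$ and $\tau\in(0,1)$ with
$$\beta:=\alpha+\eta\,\frac{1+\alpha}{1-\tau}<\varepsilon.$$
Take $Y\ni\omega_1,\omega_2$ from Lemma 4.2, and let $(y_m^*)$ list the centers of the cover in (a). Apply Lemma 4.1 in $Y$ to the sets $A_i\cap Y$, with $|\cdot|=\|\cdot\|$.

The distance estimate follows from (4.1). By (4.2), $\|k\|\ge1-\tau$. Hence for some $m$,
$$\|k-y_m^*\|\le\alpha\|y_m^*\|,\qquad\text{and so}\qquad\|y_m^*\|\ge\frac{1-\tau}{1+\alpha}.$$
Thus $\varepsilon_m\le\beta\|y_m^*\|$. By (4.3) and (2.2), the functional $y_m^*/\|y_m^*\|$ satisfies the hypothesis of Lemma 4.2(b), which completes the proof. $\square$

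The last lemma provides the counterexamples. As in [9], the set is the complement of a convex cone. Here the cone is built from a set witnessing the failure of $(P_\alpha)$ instead of from a rough norm.

**4.4. Lemma.** *If $0<\varepsilon<\kappa(X)$, there is a nonempty open convex cone $C$ with $0\notin C$ such that $\Omega:=X\setminus C$ has no unit $\varepsilon$-normal at any point.*

*Proof.* Fix $\alpha\in(\varepsilon,\kappa(X))$, so that $\alpha<1$. There is a nonempty weak-star compact $K\subset X^*\setminus\{0\}$ none of whose nonempty relatively open subsets lies in an $\alpha$-ball. This property passes to the weak-star closure of any nonempty relatively open subset of $K$. We may therefore assume that $\langle k,e\rangle\ge1$ for some $e\in X$ and all $k\in K$. Put
$$C:=\Big\{x\ \Big|\ \max_{k\in K}\langle k,x\rangle<0\Big\}.$$
This is an open convex cone that contains $-e$ and misses $0$.

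Suppose that $x\in\Omega$ and $x^*\in\widehat N_\varepsilon(x;\Omega)$ with $\|x^*\|=1$. Choose $\beta>\varepsilon$ and $\gamma>0$ such that
$$\beta':=\beta+\gamma(1+\beta)\|e\|<\alpha.$$
There is $r>0$ such that $\langle x^*,h\rangle\le\beta\|h\|$ whenever $x+h\in\Omega$ and $\|h\|\le r$. Put $s:=r/(1+\gamma\|e\|)$ and
$$W:=\{k\in K\mid\langle k,x\rangle>-s\gamma\}.$$
This set is relatively open, and it is nonempty because $x\in\Omega$.

Fix $k\in W$. If $u\in B$ and $\langle k,u\rangle\ge0$, then $h:=s(u+\gamma e)$ satisfies $\|h\|\le r$ and $\langle k,x+h\rangle>0$. So $x+h\in\Omega$, and we obtain

$$(4.10)\qquad \langle x^*,u\rangle\le\beta'\quad\text{whenever }u\in B\text{ and }\langle k,u\rangle\ge0.$$

It follows that $-x^*$ belongs to the weak-star closed convex set $\mathbf R_+k+\beta'B^*$. Otherwise separation would give a norm-one $u\in X$ with $\langle k,u\rangle\ge0$ and $\langle-x^*,u\rangle<-\beta'$, contrary to (4.10).

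Thus $\|x^*+tk\|\le\beta'$ for some $t\geq 0$, and $t>0$ because $\beta'<1$. Since $\beta'<\alpha$, a rational $q>0$ close to $1/t$ satisfies $\|k+qx^*\|\le\alpha q$.

We have shown that $W$ is covered by the countably many $\alpha$-balls centered at $-qx^*$, where $q>0$ is rational. These balls are weak-star closed, and $W$ is a Baire space. So one of them contains a nonempty relatively open subset of $K$, a contradiction. $\square$

*Proof of Theorem* 3.2. Write $\kappa=\kappa(X)$. We begin with (iii).

(iii) By Proposition 2.2(a), it suffices to show that $\kappa<1/2$ implies that $X$ is Asplund. Fix $\alpha\in(\kappa,1/2)$ and a separable subspace $Y_0$. Take $Y\supset Y_0$ from Lemma 4.2, and let $Z\subset Y^*$ be the closed span of the centers in (a).

If a norm-one $k\in Y^*$ lies in the $\alpha$-ball centered at $y^*\in Z$, then $\|y^*\|\le1/(1-\alpha)$. Hence
$$\operatorname{dist}(k,Z)\le\frac{\alpha}{1-\alpha}<1.$$
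Riesz's lemma gives $Z=Y^*$; compare the separability criterion in [3]. So $Y^*$ is separable, and so is its quotient $Y_0^*$. Therefore $X$ is Asplund.

(i) Let $\bar x$ be locally extremal with neighborhood $U$, and let $\delta>0$. First take $n=2$. Choose $r\in(0,\delta)$ with $B_r(\bar x)\subset U$. Then choose shifts $a_1,a_2$ as in the definition of extremality, with
$$\|a_i\|<\frac r4,\qquad\|a_1-a_2\|<\frac{2\varepsilon-\kappa}{1+\kappa}\cdot\frac r2.$$
Apply Lemma 4.3, with $2\varepsilon$ in place of $\varepsilon$ and $\rho=r/2$, to
$$A_i:=(\Omega_i-a_i)\cap B_r(\bar x),\qquad\omega_i:=\bar x-a_i.$$
It gives points $u_i\in A_i$ and a norm-one $x^*$. The points $u_i$ are interior to $B_r(\bar x)$, so the intersection with this ball does not affect the normals. Then $x_i:=u_i+a_i$, $x_1^*:=x^*/2$ and $x_2^*:=-x^*/2$ are as required.

Now let $n\ge3$. If $X$ is Asplund, use [16, Theorem 3.2] with parameter $\min\{\varepsilon,\delta\}$. Otherwise $\varepsilon>1/4$ by (iii). A locally extremal point cannot be interior to all the sets, so we may assume that $\bar x$ is a boundary point of $\Omega_1$.

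The case $n=2$, applied to $\Omega_1,\{\bar x\}$, gives $x_1\in\Omega_1\cap B_\delta(\bar x)$ and $x_1^*\in\widehat N_\varepsilon(x_1;\Omega_1)$ of norm $1/2$. For $i\ge2$ put $x_i:=\bar x$ and $x_i^*:=-x_1^*/(n-1)$. These functionals have norm at most $1/4$, so they are $\varepsilon$-normals by (2.2), and (3.1) holds.

(ii) Take $\Omega$ from Lemma 4.4 with $2\varepsilon$ in place of $\varepsilon$. The origin is a boundary point of $\Omega$, hence locally extremal for $\Omega,\{0\}$. Relations (3.1) would force $\|x_1^*\|=1/2$. Then $2x_1^*$ would be a unit $2\varepsilon$-normal to $\Omega$, which is impossible.

(iv) For the spaces in the first assertion, the finite coordinate projections satisfy $\|I-2T_i\|=1$. So Proposition 2.2(c) and (iii) give $\kappa=1/2$. The value for $C[0,1]$ is Proposition 2.2(d).

To obtain the intermediate values, let $\pi\colon\ell_1\to C[0,1]$ be a linear map taking the open unit ball onto the open unit ball. Then $\pi^*$ is an isometry onto $(\ker\pi)^\perp$. For $L\ge0$ and $y^*\in\ell_\infty$ put
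$$\|y^*\|_L:=\|y^*\|_\infty+L\,d(y^*),\qquad d(y^*):=\|y^*|_{\ker\pi}\|.$$
This is an equivalent weak-star lower semicontinuous norm, so it is dual to a renorming $X_L$ of $\ell_1$. By Proposition 2.2(b), $\kappa(X_L)$ depends continuously on $L$, and $\kappa(X_0)=1/2$.

Let $L>2$ and $K:=\{\pi^*\delta_s\mid s\in[0,1]\}$. Given $y^*$, the Hahn–Banach theorem provides a measure $\mu$ with $\|y^*-\pi^*\mu\|_\infty=d(y^*)$. Every nonempty relatively open subset of $K$ contains some $k=\pi^*\delta_s$ with $\mu(\{s\})=0$. For this $k$,
$$\|y^*-k\|_\infty\ge\|\mu\|-d(y^*)\ge\|y^*\|_\infty-2d(y^*).$$
Since $d(y^*-k)=d(y^*)\le\|y^*\|_L/L$, we get
$$\|y^*-k\|_L\ge(1-2/L)\|y^*\|_L.$$
Thus $\kappa(X_L)\ge1-2/L$, and the intermediate value theorem finishes the proof. $\square$

## 5. THE BORDERLINE CASE

We first show that the inequality in Theorem 3.2(i) has to be strict.

**5.1. Proposition.** *In $\ell_1$, the principle $(E_\varepsilon)$ holds if and only if $\varepsilon>1/4$.*

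*Proof.* By Theorem 3.2, it suffices to find a nonempty proper closed set with no unit $1/2$-normal. Put
$$c_j:=\frac j{j+1},\qquad\varphi(x):=\sum_jc_j|x_j|,\qquad\Omega:=\{\varphi\ge1\}.$$
Let $x\in\Omega$, and let $y=(y_m)\in\ell_\infty$ have norm one. Choose signs $s_m$ with $s_my_m=|y_m|$, and let $t>0$. Adding $ts_me_m$ to $x$ increases $\varphi$ by at least $c_m(t-2|x_m|)$, which tends to $t$ as $m\to\infty$.

If $\limsup_m|y_m|=1$, then for a suitable large $m$ the vector $h:=ts_me_m$ satisfies $x+h\in\Omega$ and $\langle y,h\rangle\ge\frac34\|h\|$.

Otherwise $|y_j|=1$ for some $j$. Fix $\theta\in(c_j,1)$ and put $h:=t(s_je_j+\theta s_me_m)$. For large $m$,
$$\varphi(x+h)-\varphi(x)\ge-c_jt+c_m(\theta t-2|x_m|)>0,\qquad\frac{\langle y,h\rangle}{\|h\|}\ge\frac1{1+\theta}>\frac12.$$
Since $t$ is arbitrary, in neither case is $y$ a $1/2$-normal at $x$. $\square$

After a renorming, no such set exists. Consequently Corollary 3.4(c) fails for every $\varepsilon\ge1/2$, and the constant $M=2$ is not admissible in all non-Asplund spaces.

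**5.2. Proposition.** *There is a renorming $X$ of $\ell_1$ in which every nonempty closed $\Omega\ne X$ has a unit $\varepsilon$-normal at some point, for some $\varepsilon<1/2$ depending on $\Omega$.*

*Proof.* Define the dual norm by
$$\|k\|:=\|k\|_\infty+p(k),\qquad p(k):=\sum_j2^{-j}|k_j|.$$
Let $(y_m^*)$ list the nonzero finitely supported rational sequences. We claim that

$$(5.1)\qquad \inf_m\frac{\|k-y_m^*\|}{\|y_m^*\|}\le\frac{\|k\|}{2\|k\|+p(k)}\quad\text{for all }k\ne0.$$

Let $d:=\limsup_j|k_j|$, and choose $j_N>N$ with $|k_{j_N}|\to d$. The finitely supported sequences
$$z_N^*:=\sum_{j\le N}k_je_j+2k_{j_N}e_{j_N}$$
satisfy $\|k-z_N^*\|\to d$ and $\liminf_N\|z_N^*\|\ge2d+p(k)$. Since $d\le\|k\|$, rational approximation gives (5.1).

Fix $\omega_1\in\Omega$ and $z\notin\Omega$. Put $u:=z-\omega_1$, $r:=\operatorname{dist}(z,\Omega)$ and $\tau:=r/(8\|u\|)\le1/8$. Consider the equivalent norm
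$$|v|:=\min_{\lambda\in\mathbf R}\Big(|\lambda|+\frac4r\|v-\lambda u\|\Big).$$
It satisfies $|u|\le1$, and its dual norm is $\max\{|\langle k,u\rangle|,\frac r4\|k\|\}$. The set
$$H:=\{k\mid\|k\|\le4/r,\ |\langle k,u\rangle|\ge1/2\}$$
is weak-star compact, and $p$ is positive and weak-star continuous on it. So $p(k)\ge c\|k\|$ on $H$ for some $c>0$. Choose $\alpha\in(1/(2+c),1/2)$ and $\eta>0$ such that
$$\varepsilon:=\alpha+3\eta\|u\|<1/2.$$

Apply Lemma 4.1 with $A_1=\Omega$ and $A_2=\{z\}$. By (4.1), $|w|\le2$. Write $w=\lambda u+b$ with $|w|=|\lambda|+4\|b\|/r$. Then $\|b\|\le r/2$, while $\|w\|\ge r$. Hence $|\lambda|\ge r/(2\|u\|)=4\tau$. By (4.2),
$$(1-\tau)|w|\le\langle k,w\rangle\le|w|-|\lambda|\big(1-|\langle k,u\rangle|\big).$$
It follows that $|\langle k,u\rangle|\ge1/2$, so $k\in H$.

By (5.1), $\|k-y_m^*\|\le\alpha\|y_m^*\|$ for some $m$, and then
$$\|y_m^*\|\ge\frac{\|k\|}{1+\alpha}\ge\frac1{3\|u\|}.$$
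Now (4.3) shows that $y_m^*/\|y_m^*\|$ is a unit $\varepsilon$-normal to $\Omega$ at $x_1$. $\square$

This settles the borderline value in the one-set characterization. We do not know whether the full principle $(E_{1/4})$ can hold in a non-Asplund space.

## REFERENCES

1. E. Asplund, *Fréchet differentiability of convex functions*, Acta Math. **121** (1968), 31–47.

2. Q. Bao, R. Liu, and J. Shen, *Approximation properties and quantitative estimation for uniform ball-covering property of operator spaces*, arXiv:2507.02261.

3. L. Cheng, *Ball-covering property of Banach spaces*, Israel J. Math. **156** (2006), 111–123.

4. N. D. Cuong and A. Y. Kruger, *Generalized separation of collections of sets*, arXiv:2412.05336.

5. N. D. Cuong, A. Y. Kruger, and N. H. Thao, *Sequential extremal principle: refinements and applications*, arXiv:2609.11232.

6. M. Cúth and M. Fabian, *Separable reduction of Fréchet subdifferentiability in Asplund spaces*, arXiv:1505.07604.

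7. R. Deville, G. Godefroy, and V. Zizler, *Smoothness and renormings in Banach spaces*, Pitman Monographs Surveys Pure Appl. Math., vol. 64, Longman, Harlow, 1993.

8. I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.

9. M. Fabian and B. S. Mordukhovich, *Nonsmooth characterizations of Asplund spaces and smooth variational principles*, Set-Valued Anal. **6** (1998), 381–406.

10. M. Fabian and B. S. Mordukhovich, *Separable reduction and supporting properties of Fréchet-like normals in Banach spaces*, Canad. J. Math. **51** (1999), 26–48.

11. M. Fabian and N. V. Zhivkov, *A characterization of Asplund spaces with the help of local $\varepsilon$-supports of Ekeland and Lebourg*, C. R. Acad. Bulgare Sci. **38** (1985), 671–674.

12. A. Y. Kruger and B. S. Mordukhovich, *Extremal points and the Euler equation in nonsmooth optimization*, Dokl. Akad. Nauk BSSR **24** (1980), 684–687. (Russian)

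13. J. Langemets, E. Mõttus, and N. Saealle, *Dual Banach spaces with the ball-covering property*, arXiv:2607.10409.

14. Z. Luo and B. Zheng, *The strong and uniform ball covering properties*, J. Math. Anal. Appl. **499** (2021), 125034.

15. B. S. Mordukhovich, *Variational analysis and generalized differentiation I: Basic theory*, Springer-Verlag, Berlin, 2006.

16. B. S. Mordukhovich and Y. Shao, *Extremal characterizations of Asplund spaces*, Proc. Amer. Math. Soc. **124** (1996), 197–205.

17. R. R. Phelps, *Convex functions, monotone operators and differentiability*, 2nd ed., Lecture Notes in Math., vol. 1364, Springer-Verlag, Berlin, 1993.

18. X. Y. Zheng and K. F. Ng, *A unified separation theorem for closed sets in a Banach space and optimality conditions for vector optimization*, SIAM J. Optim. **21** (2011), 886–911.
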